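# Varying-Coefficient Additive Models with Unrecorded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a varying-coefficient additive model, each covariate acts on a functional response through a coefficient function of time multiplied by a component function of the covariate. Existing theory requires every covariate to be recorded. We study what happens when some are omitted. The covariates may have any joint density bounded away from zero and infinity, the errors are sub-exponential and independent of them, and the number of measurements per subject diverges, however slowly. If the coefficient function of a recorded covariate is not a linear combination of those of the omitted covariates, we estimate its smooth component function, up to sign and scale, at Stone's rate. No information about the omitted covariates is used. The condition is sharp when the omitted components are Lipschitz and the error process has a Gaussian part in their directions: if it fails, no estimator has a polynomial rate outside a meagre set of distributions. When the coefficient functions are smooth and linearly independent, we also estimate the whole model at the usual complete-data rates from samples that record one covariate each. The upper bounds hold at every fixed distribution and are not claimed to be uniform.

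Key Words: data fusion, functional data, omitted covariates, unmeasured confounding, varying-coefficient models.

## 1 INTRODUCTION

The varying-coefficient additive model of Zhang & Wang (2013) relates a random function $W$ on $[0,1]$ to covariates $\mathbf Z=(Z_1,\ldots,Z_d)^\top$ by

$$W(t)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(Z_k)+U(t),\tag{1}$$

where $U$ is a centred process independent of $\mathbf Z$. It contains the varying-coefficient model (Hoover et al. (1998)) and the additive model (Stone (1985)). One reads $\phi_k$ as the shape of the effect of the $k$th covariate, and $\beta_k$ as the course of that effect in time.

This reading is in doubt when a covariate is missing from the data. Zhang & Wang estimate the effect of attendance at a baseball game on nearby traffic, but conditions that attract spectators may also affect traffic directly. If $d=2$ and $Z_2$ is omitted, their method targets $\phi_1(z)+E\{\phi_2(Z_2)\mid Z_1=z\}$, so the bias is itself an unknown function.

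We show that the product form in (1) allows this bias to be removed. The main assumptions are two that Zhang & Wang already make: $U$ is independent of $\mathbf Z$, and the density of $\mathbf Z$ is bounded above and below. We add sub-exponential tails. The upper bounds require the number $N$ of measurements per subject to reach a finite threshold that depends on the distribution, which is automatic if $N\to\infty$. Let $A$ index the recorded covariates, and for $k\in A$ consider the condition

$$\beta_k\notin\operatorname{span}\{\beta_l:l\notin A\}\quad\text{in }L^2[0,1].\tag{2}$$

Under (2), a standardized $\phi_k$ with $r$ bounded derivatives can be estimated, up to sign, with $L^2$ error $O_p(n^{-r/(2r+1)})$. This holds for every admissible density (Theorem 1). If the omitted components are Lipschitz and $U$ has a Gaussian part in their directions, then without (2) polynomial rates are possible only on a meagre set (Theorem 2). The same obstruction applies to the size of the effect, and to any method that first integrates $W$ over time. Finally, suppose that each covariate is recorded in its own sample, so that no two are ever seen together. If $\beta_1,\ldots,\beta_d$ are linearly independent, all the functions in (1) can be estimated at the complete-data rates for their smoothness (Theorem 3).

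Model (1) has been extended to time series (Hu et al. (2019)) and to longitudinal covariates (Zhang et al. (2020)). Hu et al. (2020) give limit distributions and specification tests for sparse and dense designs. These papers assume that all covariates are observed.

For multivariate responses, hidden confounders have been treated through sparse effects (Wang et al. (2017)) and through conditionally independent outcomes (Zhou et al. (2022)). Closest to our method are Bing et al. (2022) and Jiang & Ning (2022), from whom we take the idea of projecting the response off an estimated space of confounder directions. Their regressions are parametric, and they recover that space under restrictions on the error covariance or the strength of the factors. Here the covariance of $U$ is unrestricted and may dominate in those same directions.

Our way of finding the space builds on identification through heteroscedasticity (Rigobon (2003), Lewbel (2012)) and is related to stationary subspace analysis (von Bünau et al. (2009)). Those methods assume that the required variation in distribution is present. We prove that it must be present in every direction in which there is bias. The argument is a form of identification at infinity (D'Haultfœuille & Maurel (2013)).

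Section 2 treats identification and defines the estimators. Section 3 states their rates and the lower bound, and Section 4 discusses limitations. Assumptions and proofs are in the appendices.

## 2 METHODOLOGY

We use the constraints

$$E\{\phi_k(Z_k)\}=0,\qquad E\{\phi_k(Z_k)^2\}=1,\qquad k=1,\ldots,d,\tag{3}$$

which fix each nonzero pair $(\beta_k,\phi_k)$ up to a common sign. For $n$ independent subjects we observe $\mathbf Z_{iA}=(Z_{ik})_{k\in A}$ and

$$(T_{ij},Y_{ij}),\qquad Y_{ij}=W_i(T_{ij})+e_{ij},\qquad j=1,\ldots,N.$$

The times are independent draws from an unknown density $f$ and are left unsorted. The number $N$ may depend on $n$. The number $q=d-|A|$ of omitted covariates is fixed and unknown.

PROPOSITION 1. *Under Assumptions 1–4 in Appendix A, the distribution of $(\mathbf Z_{1A},T_{11},Y_{11})$ determines $\beta_k(t)\phi_k(z_k)$ almost everywhere, for every $k\in A$.*

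Identification therefore does not need (2). To obtain polynomial rates we locate the directions in which confounding acts. Let $\mathbb H=L^2[0,1]$ and

$$(Jw)(x)=\int_0^x w(t)f(t)dt,\qquad X_{ij}(x)=Y_{ij}1(T_{ij}\le x).$$

The operator $J$ is bounded and injective. Given $(\mathbf Z_i,U_i)$, the observable elements $X_{i1},\ldots,X_{iN}$ of $\mathbb H$ are independent with mean $JW_i$. Put

$$b_k=J\beta_k,\qquad H=\sum_{l\notin A}b_l\phi_l(Z_l),\qquad \Lambda_z(u)=\log E\{\exp\langle u,H\rangle\mid\mathbf Z_A=z\}.$$

Consider the vectors $v\in\mathbb H$ such that, for almost every $(z,z')$,

$$\langle v,\nabla\Lambda_z(u)-\nabla\Lambda_{z'}(u)\rangle=0\quad\text{for all }u\in\mathbb H.\tag{4}$$

They form a closed subspace that contains the orthogonal complement of $\{b_l:l\notin A\}$. We call its orthogonal complement the *confounding space* $S$. Let $P$ be the projection onto $S$, and let $Q=I-P$. Then

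$$S\subset\operatorname{span}\{b_l:l\notin A\},\qquad QE(H\mid\mathbf Z_A)=0,\tag{5}$$

where the second relation follows from (4) at $u=0$ and $E(H)=0$.

The space $S$ can be recovered from the response. Let $\Pi$ be the least-squares projection onto square-integrable additive functions of $\mathbf Z_A$. Define $R=JW-\Pi(JW)$ and $\chi(z)=1(z\le\cdot)\in L^2([0,1]^A)$, with the inequality taken coordinatewise. For two independent subjects and $m\ge0$, let

$$G_m=E\left\{(R_1-R_2)\otimes\chi(\mathbf Z_{1A})\otimes\chi(\mathbf Z_{2A})\otimes(JW_1+JW_2)^{\otimes m}\right\}.\tag{6}$$

Throughout, a tensor $a\otimes b$ with first factor $a\in\mathbb H$ is also regarded as the operator $y\mapsto\langle b,y\rangle a$.

PROPOSITION 2. *Under Assumptions 1–4, the range of every $G_m$ lies in $S$. There is a smallest integer $\nu\ge1$ such that the ranges of $G_0,\ldots,G_{\nu-1}$ together span $S$.*

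### 2.1 Estimation

**Step I**

Regress $X_{i1}$ on $\mathbf Z_{iA}$ by least squares, using additive step functions with $K=\lceil n^{1/2}\rceil$ equal intervals per covariate. Denote the fit by $\tilde\mu$ and the residuals by $\hat R_i$. Define

$$\Psi_{ii'}=\bigoplus_{m=0}^{N-1}\exp(-m^2)\,\chi(\mathbf Z_{iA})\otimes\chi(\mathbf Z_{i'A})\otimes\bigotimes_{j=2}^{m+1}(X_{ij}+X_{i'j}),$$

$$\hat G=\frac1{n(n-1)}\sum_{i\ne i'}(\hat R_i-\hat R_{i'})\otimes\Psi_{ii'}.\tag{7}$$

Let $\hat P$ be the projection onto the span of the left singular vectors of $\hat G$ with singular values above $n^{-1/4}$, and let $\hat Q=I-\hat P$.

**Step II**

Regress $\bar X_i=N^{-1}\sum_jX_{ij}$ on $\mathbf Z_{iA}$, using additive piecewise polynomials of degree $r-1$ on $K_A\asymp n^{1/(2r+1)}$ equal intervals. Let $\hat g_k:[0,1]\to\mathbb H$ be the $k$th fitted component, centred so that $\int\hat g_k(z)dz=0$. Let $\hat v_k$ be a leading left singular vector of $\hat Q\hat g_k\in\mathbb H\otimes L^2[0,1]$. The estimate $\hat\phi_k$ is the function $\langle\hat v_k,\hat g_k(\cdot)\rangle$, standardized to have sample mean zero and sample variance one.

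**Step III**

This step applies when there are $d$ independent samples of size $2n$ from the same population, and the $k$th records only $Z_k$. Apply Steps I and II with $A=\{k\}$ to the first half of sample $k$, obtaining $\tilde\mu_k$, $\hat P_k$, $\hat v_k$ and $\hat\phi_k$.

On the second half, standardize the values $\langle\hat v_k,\tilde\mu_k(Z_{ik})\rangle$ to obtain scores $\tilde\phi_{ik}$, and put $\hat\Gamma_k=n^{-1}\sum_i\bar X_i\tilde\phi_{ik}$. Let $\hat c_k$ be the least-squares fit to the points $(T_{ij},Y_{ij}\tilde\phi_{ik})$ by piecewise polynomials of degree $s-1$ on $K_C\asymp(nN)^{1/(2s+1)}$ equal intervals, where $s$ is the smoothness of the coefficient functions. The same fit to $(T_{ij},Y_{ij})$ in any one sample gives $\hat\beta_0$.

Let $\hat\Gamma:\mathbb R^d\to\mathbb H$ have columns $\hat\Gamma_k$ and pseudoinverse $\hat\Gamma^+$, and let $\iota_k$ be the $k$th coordinate vector. Over symmetric positive definite matrices, solve the convex problem

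$$\hat\Omega=\operatorname*{argmin}_{\Omega}\left\{\operatorname{tr}\Omega-\log\det\Omega+n^{1/2}\sum_{k=1}^d\|\hat P_k(\hat\Gamma^+)^*\Omega\iota_k\|^2\right\},\tag{8}$$

and set

$$(\hat\beta_1,\ldots,\hat\beta_d)=(\hat c_1,\ldots,\hat c_d)\hat\Omega^{-1}.\tag{9}$$

### 2.2 Remarks

The tensors in (7) need not be formed. The operator $\hat G\hat G^*$ has rank at most $n$. Its spectral decomposition can be computed in polynomial time from inner products such as $\langle X_{ij},X_{i'j'}\rangle=Y_{ij}Y_{i'j'}\{1-\max(T_{ij},T_{i'j'})\}$.

Problem (8) estimates the correlation matrix of $\phi_1(Z_1),\ldots,\phi_d(Z_d)$, although no pair of these variables is observed. It is a version of the maximum-determinant completion of Dempster (1972), with the linear constraints supplied by the confounding spaces.

## 3 ASYMPTOTIC PROPERTIES

In Theorems 1 and 3 the distribution of $(\mathbf Z,W,T,e)$ is fixed as $n\to\infty$. We write $\|\cdot\|_2$ for the norm of $L^2[0,1]$.

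### 3.1 Component functions

THEOREM 1. *Suppose that Assumptions 1–5 hold and that $N\ge\nu$ for all large $n$. Then $\|\hat P-P\|=O_p(n^{-1/2})$. For every $k\in A$ satisfying (2),*

$$\min_{\pm}\|\hat\phi_k\pm\phi_k\|_2^2=O_p\left(n^{-2r/(2r+1)}\right).$$

*Moreover, if $\hat\phi_k^{\,o}$ is computed with the true $Q$ in place of $\hat Q$, then $\min_\pm\|\hat\phi_k\pm\hat\phi_k^{\,o}\|_2^2=O_p(n^{-1})$.*

Remark 1. This is the rate of Stone (1985). For $r=2$ it is the rate that Zhang & Wang (2013) obtain with all covariates recorded. The estimator uses neither $q$, nor $\nu$, nor the bounds on the density. The density need not be smooth, so the bias $E(H\mid\mathbf Z_A)$ that is removed can be a discontinuous, nonadditive function.

Remark 2. The requirement $N\ge\nu$ holds eventually whenever $N\to\infty$, and it can hold for sparse data. Suppose that only $Z_l$ is omitted and that $\operatorname{var}\{\phi_l(Z_l)\mid\mathbf Z_A\}$ is not constant. If $v$ is orthogonal to the ranges of $G_0$ and $G_1$, then $\operatorname{cov}(JW\mid\mathbf Z_A)v$ is constant, which forces $\langle v,b_l\rangle=0$. Hence two measurements per subject suffice.

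For the converse, fix $\gamma\in\operatorname{span}\{\beta_l:l\notin A\}$ and a bounded function $\psi$, and consider

$$W(t)=\beta_0(t)+\sum_{k=1}^d\beta_k(t)\phi_k(Z_k)+\theta\gamma(t)\psi(\mathbf Z_A)+U(t).\tag{10}$$

Everything is known except $\theta\in\mathbb R$ and the density $p$ of $\mathbf Z$. The density ranges over the set $\mathcal P$ of densities that are bounded away from zero and infinity and have a prescribed marginal for $\mathbf Z_A$. Changing $p$ may alter the normalization (3) of the omitted components, which can be absorbed into the coefficient functions.

Give $\mathcal P$ the $L^\infty$ metric. A set is *meagre* if it is a countable union of nowhere dense sets. Since $\mathbb R\times\mathcal P$ is an open subset of a complete metric space, the complement of a meagre set is dense.

THEOREM 2. *Let $q\ge1$, let the functions in (10) be bounded, and let Assumption 7 hold. Let $\hat\theta_n$ be any sequence of estimators, possibly randomized, based on $\mathbf Z_{iA}$ and the entire curves $W_i$, $i=1,\ldots,n$. For all $(\theta,p)$ outside a meagre subset of $\mathbb R\times\mathcal P$,*

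$$\limsup_{n\to\infty}\operatorname{pr}_{\theta,p}\left\{|\hat\theta_n-\theta|>(\log n)^{-2q-3}\right\}\ge\frac13.$$

Remark 3. Suppose that $\beta_k\ne0$ violates (2). Take $\gamma=\beta_k$, and let $\psi(z_k)$ be smooth, standardized and uncorrelated with $\phi_k(Z_k)$. The standardized $k$th component in (10) is $\phi=(\phi_k+\theta\psi)/(1+\theta^2)^{1/2}$. The ratio $\theta=E(\phi\psi)/E(\phi\phi_k)$ is locally Lipschitz in $\phi$ and unaffected by its sign. Outside a meagre set, therefore, an estimator of the component cannot have error $O_p(n^{-c})$ for any $c>0$. Under Assumption 7, condition (2) is thus necessary and sufficient for Stone's rate to be attainable at every smooth component and every admissible density.

Remark 4. The integral $\int W(t)dt$ follows model (1) with constant coefficient functions. These violate (2) as soon as $\int\beta_l\ne0$ for one omitted $l$. Under Assumption 7, integrating the response thus turns a problem with Stone's rate into one with a logarithmic lower bound. For this reason Step I retains the whole primitive $JW$.

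### 3.2 Coefficient functions

Taking $\gamma=\beta_l\ne0$ and $\psi=\phi_k$ in Theorem 2 shows that, even under (2), the full effect $\beta_k\phi_k$ has no polynomial rate outside a meagre set. Theorem 1 is therefore necessarily restricted to the shape of the effect. The restriction disappears when every covariate is recorded in some sample. Let $\nu_k$ be the value of $\nu$ for $A=\{k\}$.

THEOREM 3. *Consider the design of Step III. Suppose that Assumptions 1–6 hold, with Assumption 5 for every $k$, that $\beta_1,\ldots,\beta_d$ are linearly independent, and that $N\ge\max_k\nu_k$ for all large $n$. After a common change of sign in each pair $(\hat\beta_k,\hat\phi_k)$ if necessary,*

$$\|\hat\phi_k-\phi_k\|_2^2=O_p\left(n^{-2r/(2r+1)}\right),\qquad k=1,\ldots,d,$$

$$\|\hat\beta_k-\beta_k\|_2^2=O_p\left\{(nN)^{-2s/(2s+1)}+n^{-1}\right\},\qquad k=0,\ldots,d.$$

Remark 5. The second rate is the minimax rate for a mean function with no covariates (Cai & Yuan (2011)). For $r=s=2$ and $N\ge n^{1/4}$ it gives root-$n$ convergence of $\hat\beta_k$. Under the same smoothness and sampling frequency, Remark 4 of Zhang & Wang (2013) gives the rate $n^{2/5}$ from complete data.

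Remark 6. If $\int\beta_k\ne0$, one can pass to the normalization $\int\beta_k=1$ by dividing $\hat\beta_k$, and multiplying $\hat\phi_k$, by $\int\hat\beta_k$. This preserves both rates and removes the ambiguity of sign.

## 4 DISCUSSIONS

An omitted covariate with a bounded density ratio cannot shift the conditional distribution of the response without also changing its shape. The change of shape reveals the directions of the shift. Under (2), each product $\beta_k\phi_k$ has a part outside those directions, and that part determines $\phi_k$ up to scale.

Some overlap condition is indispensable. If $Z_2=Z_1$, then $\beta_1\phi_1+\beta_2\phi_2=\beta_1(\phi_1+c\phi_2)+(\beta_2-c\beta_1)\phi_2$ for every $c$. The constants in Theorems 1 and 3 depend on the smallest nonzero singular value of the operator estimated in (7), which can be small. The weights and threshold in Step I were chosen for the proofs, and we have not studied their finite-sample behaviour. We do not claim that the power of $\log n$ in Theorem 2 is exact, or that linear independence is necessary in Theorem 3.

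## APPENDIX A: Assumptions

Assumption 1. The $\mathbf Z_i$, $U_i$, $T_{ij}$ and $e_{ij}$ are mutually independent copies of $\mathbf Z$, $U$, $T$ and $e$. The density $f$ of $T$ is bounded away from zero and infinity on $[0,1]$.

Assumption 2. The density of $\mathbf Z$ satisfies $0<m_p\le p(\mathbf z)\le M_p<\infty$ on its domain $[0,1]^d$.

Assumption 3. The process $U$ is jointly measurable, $E\{U(t)\}=E(e)=0$, and $\sup_tE|U(t)|^m+E|e|^m\le(Cm)^m$ for some $C$ and all $m\ge1$.

Assumption 4. All $\beta_k$ and $\phi_k$ are bounded and measurable, and (3) holds.

Assumption 5. For $k\in A$, $\phi_k$ has a bounded $r$th derivative, where $r\ge1$.

Assumption 6. Each of $\beta_0,\ldots,\beta_d$ has a bounded $s$th derivative, where $s\ge1$.

Assumption 7. For $l\notin A$, $\phi_l$ is Lipschitz and nonconstant. Also $U=U'+\sum_{l\notin A}\zeta_l\beta_l$, where the $\zeta_l$ are $N(0,\sigma^2)$ with $\sigma>0$, and $\mathbf Z$, $U'$ and the $\zeta_l$ are mutually independent.

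Assumption 2 resembles the sensitivity model of Rosenbaum (2002), with a sensitivity parameter that is finite but unknown. Assumption 7 is used only in Theorem 2.

## APPENDIX B: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $N$. Tensors carry the Hilbert–Schmidt norm.

### Identifiability

By Assumption 2, the conditional densities of the omitted covariates given $\mathbf Z_A=z$ and given $\mathbf Z_A=z'$ have ratio at most $(M_p/m_p)^2$. For any bounded real function $V$ of the omitted covariates it follows that

$$\left|\log E(e^V\mid\mathbf Z_A=z)-\log E(e^V\mid\mathbf Z_A=z')\right|\le2\log(M_p/m_p).\tag{11}$$

*Proof of Proposition 1.* Let $g(t,z)=\sum_{k\in A}\beta_k(t)\phi_k(z_k)$. Let $\lambda_{t,z}$ be the cumulant generating function of $\sum_{l\notin A}\beta_l(t)\phi_l(Z_l)$ given $\mathbf Z_A=z$. For real $x$ near zero, the contribution of $U(t)+e$ cancels in

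$$\log\frac{E(e^{xY}\mid T=t,\mathbf Z_A=z)}{E(e^{xY}\mid T=t,\mathbf Z_A=z')}=x\{g(t,z)-g(t,z')\}+\lambda_{t,z}(x)-\lambda_{t,z'}(x).$$

The right side is real analytic on $\mathbb R$, so it is determined by its values near zero. By (11), its ratio to $x$ tends to $g(t,z)-g(t,z')$ as $x\to\infty$. Averaging over $z'$ determines $g$. Its centred additive terms are unique by Assumption 2. □

*Proof of Proposition 2.* The additive functions form a closed subspace of $L^2$, because the norm is equivalent to the Lebesgue norm, under which centred components are orthogonal. Put $\pi=\Pi H$, so that $R=H+JU-\pi(\mathbf Z_A)$. The projection $\Pi$ commutes with bounded operators on $\mathbb H$, and (5) gives $Q\pi=0$.

Fix $v\in\mathbb H$. The tensor $G_m^*v$ is the indefinite integral, with respect to the law of $(\mathbf Z_{1A},\mathbf Z_{2A})$, of

$$E\{\langle v,R_1-R_2\rangle(JW_1+JW_2)^{\otimes m}\mid\mathbf Z_{1A}=z,\mathbf Z_{2A}=z'\}.$$

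It vanishes if and only if this symmetric tensor vanishes almost everywhere. By Assumption 3 and Minkowski's inequality, $\|JU\|$ has an exponential moment. The generating function of these conditional moments is therefore finite for small $\|u\|$. Writing $M_z(u)=E\{\exp\langle u,JW\rangle\mid\mathbf Z_A=z\}$, it equals

$$\begin{aligned}&E\{\langle v,R_1-R_2\rangle\exp\langle u,JW_1+JW_2\rangle\mid z,z'\}\\&\qquad=M_z(u)M_{z'}(u)\,\langle v,\nabla\Lambda_z(u)-\nabla\Lambda_{z'}(u)-\pi(z)+\pi(z')\rangle.\end{aligned}$$

Here the gradient of the cumulant generating function of $JU$ has cancelled between the two subjects. Since $\nabla\Lambda_z$ is real analytic along every line, $G_m^*v=0$ for all $m$ if and only if, for almost every $(z,z')$,

$$\langle v,\nabla\Lambda_z(u)-\nabla\Lambda_{z'}(u)\rangle=\langle v,\pi(z)-\pi(z')\rangle\quad\text{for all }u.\tag{12}$$

If $v\perp S$, both sides of (12) vanish. Conversely, suppose that (12) holds. Put $u=xv$ and integrate in $x$ to obtain

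$$\Lambda_z(xv)-\Lambda_{z'}(xv)=x\langle v,\pi(z)-\pi(z')\rangle,\qquad x\in\mathbb R.$$

The left side is bounded by (11), so the right side is zero. Then (12) reduces to (4), and $v\perp S$.

The closed span of the ranges of the $G_m$ is therefore $S$. Since $\dim S\le q$, finitely many of them suffice. □

### Least-squares projections

Let $\mathcal A_L$ be the space of additive piecewise polynomials in $\mathbf z_A$, of fixed degree, on $L=O(n^{1/2})$ equal intervals. Let $\Pi_n$ be the empirical least-squares projection onto it. For Hilbert-valued arrays write

$$\|a\|_n^2=n^{-1}\sum_i\|a_i\|^2,\qquad[a,b]=n^{-1}\sum_ia_i\otimes b_i.$$

Then $\|[a,b]\|\le\|a\|_n\|b\|_n$ and $[\Pi_na,b]=[a,\Pi_nb]=[\Pi_na,\Pi_nb]$.

LEMMA 1. *Under Assumption 2, with probability tending to one, the squared empirical and population norms on $\mathcal A_L$ agree within a factor of two. Suppose that $(\mathbf Z_{iA},\varepsilon_i)$ are independent and identically distributed, with $\varepsilon_i$ Hilbert-valued, $E\|\varepsilon_i\|^2\le C$ and $E\{\varepsilon_ia(\mathbf Z_{iA})\}=0$ for all $a\in\mathcal A_L$. Then $\|\Pi_n\varepsilon\|_n^2=O_p(L/n)$.*

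*Proof.* Let $\{u_a\}$ be a basis of $\mathcal A_L$ that is orthonormal in the population norm. Comparison with Lebesgue measure gives $\sum_au_a(z)^2\le CL$. By the matrix Chernoff inequality (Tropp (2012)), the empirical Gram matrix has spectrum in $[1/2,2]$, except with probability at most $CL\exp(-cn/L)$. On that event,

$$\|\Pi_n\varepsilon\|_n^2\le2\sum_a\Big\|n^{-1}\sum_iu_a(\mathbf Z_{iA})\varepsilon_i\Big\|^2,$$

and the right side has expectation at most $CL/n$. □

The norm equivalence extends coordinatewise to Hilbert-valued functions.

### Theorem 1

Let $G=\bigoplus_{m<N}\exp(-m^2)G_m$, regarded as an operator into $\mathbb H$, so that $GG^*=\sum_{m<N}\exp(-2m^2)G_mG_m^*$.

LEMMA 2. *Under Assumptions 1–5, $\|\hat G-G\|=o_p(1)$ and $\|Q\hat G\|=O_p(n^{-1/2})$.*

*Proof.* Hölder's inequality and Assumptions 3 and 4 give, uniformly in $N$,

$$E\left\{(1+\|X_{11}\|^2+\|X_{21}\|^2)\|\Psi_{12}\|^2\mid\mathbf Z_{1A},\mathbf Z_{2A}\right\}\le\sum_{m\ge0}e^{-2m^2}\{C(m+1)\}^{2m+2}<\infty.\tag{13}$$

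Put $\mu=\Pi(JW)$ and $\xi_i=X_{i1}-\mu(\mathbf Z_{iA})$. Then $\xi_i$ is orthogonal to all additive functions. By (5),

$$Q\mu(z)=Qb_0+\sum_{k\in A}Qb_k\phi_k(z_k),\quad E(Q\xi_i\mid\mathbf Z_{iA})=0,\quad E(\|Q\xi_i\|^2\mid\mathbf Z_{iA})\le C.\tag{14}$$

Let $\hat\Psi_i=(n-1)^{-1}\sum_{i'\ne i}(\Psi_{ii'}-\Psi_{i'i})$, for which $\|\hat\Psi\|_n=O_p(1)$ by (13). With $\Pi_n$ the projection of Step I,

$$\hat G=[\xi,\hat\Psi]+[(I-\Pi_n)\mu,\hat\Psi]-[\Pi_n\xi,\hat\Psi].\tag{15}$$

*Leading term.* The first term is a U-statistic with kernel $(\xi_1-\xi_2)\otimes\Psi_{12}$, whose second moment is bounded by (13). Different tensor factors use different measurements, so its mean is $G$. Hence $[\xi,\hat\Psi]=G+O_p(n^{-1/2})$. By Proposition 2, $QG=0$.

*Approximation error.* The components of $\mu$ are square integrable, so their step approximations converge in $L^2$. The second term in (15) is therefore $o_p(1)$. By (14) and Assumption 5, $Q\mu$ has Lipschitz components. After multiplication by $Q$, the term is $O_p(K^{-1})=O_p(n^{-1/2})$.

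*Stochastic error.* By Lemma 1, the third term is $O_p(n^{-1/4})$. This proves the first assertion.

For the second, let $\Psi_i^*$ be the conditional mean of $\Psi_{ii'}-\Psi_{i'i}$ given the data of subject $i$, and let $\bar\Psi_i=E(\Psi_i^*\mid\mathbf Z_{iA})$. Then

$$[\Pi_nQ\xi,\hat\Psi]=[\Pi_nQ\xi,\hat\Psi-\Psi^*]+[\Pi_nQ\xi,\Pi_n(\Psi^*-\bar\Psi)]+[Q\xi,\Pi_n\bar\Psi].$$

Given subject $i$, $\hat\Psi_i$ is an average of $n-1$ independent terms. Thus $E\|\hat\Psi-\Psi^*\|_n^2\le C/n$, and the first summand is $O_p(n^{-1/2})$. Applying Lemma 1 to both factors shows that the second is $O_p(K/n)$. By (14), the third has conditional second moment at most $Cn^{-1}\|\bar\Psi\|_n^2$, given the recorded covariates. All three are $O_p(n^{-1/2})$. □

*Proof of Theorem 1.* Let $q_0=\dim S$. Since $P\hat G$ has rank at most $q_0$, the $(q_0+1)$th singular value of $\hat G$ is at most $\|Q\hat G\|=O_p(n^{-1/2})$. If $q_0=0$, it follows that $\hat P=0$ with probability tending to one.

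If $q_0>0$, the $q_0$th singular value of $G$ is nondecreasing in $N$. By Proposition 2 it is at least some $\kappa>0$ for $N\ge\nu$. With probability tending to one, that of $\hat G$ exceeds $\kappa/2$ and $\hat P$ has rank $q_0$. Each unit vector in the range of $\hat P$ is then $\hat Gy$ for some $\|y\|\le2/\kappa$. For projections of equal rank, the operator norm satisfies

$$\|\hat P-P\|=\|Q\hat P\|\le2\kappa^{-1}\|Q\hat G\|=O_p(n^{-1/2}).\tag{16}$$

Let $\delta_n=n^{-r/(2r+1)}$ and $\phi_k^0=\phi_k-\int\phi_k$. Write $\hat g$ for the complete fit in Step II. Then $Q\hat g$ is the least-squares fit to $Q\bar X_i$, whose regression function is $Q\mu$. This function has an additive piecewise polynomial approximation $\mu^*$ with uniform error $O(K_A^{-r})$. Lemma 1 gives $\|Q\hat g-\mu^*\|_n=O_p(\delta_n)$, and also $\|\hat g\|_n\le\|\bar X\|_n=O_p(1)$. By the norm equivalence and the orthogonality of centred components under Lebesgue measure,

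$$\|Q\hat g_k-Qb_k\otimes\phi_k^0\|=O_p(\delta_n),\qquad\|\hat g_k\|=O_p(1).$$

Together with (16), this gives

$$\|\hat Q\hat g_k-Q\hat g_k\|=O_p(n^{-1/2}),\qquad\|\hat Q\hat g_k-Qb_k\otimes\phi_k^0\|=O_p(\delta_n).\tag{17}$$

By (2), (5) and the injectivity of $J$, $Qb_k\ne0$. Near a nonzero operator of rank one, the leading singular vector is a Lipschitz function of the operator, up to sign (Wedin (1972)). With a suitable sign, $\hat v_k=Qb_k/\|Qb_k\|+O_p(\delta_n)$. Since $\hat Q\hat v_k=\hat v_k$,

$$\langle\hat v_k,\hat g_k\rangle=\langle\hat v_k,\hat Q\hat g_k\rangle=\|Qb_k\|\phi_k^0+O_p(\delta_n)$$

in $L^2$. The same holds in the empirical norm, by Lemma 1 applied after approximating $\phi_k^0$. The sample mean and variance of $\phi_k(Z_{ik})$ are $O_p(n^{-1/2})$ and $1+O_p(n^{-1/2})$. Standardizing therefore gives $\|\hat\phi_k-\phi_k\|_2=O_p(\delta_n)$.

On the event in Lemma 1, the operations leading from $\hat Q\hat g_k$ to $\hat\phi_k$ are Lipschitz near $Qb_k\otimes\phi_k^0$, with a constant that does not depend on $n$. The last assertion thus follows from the first bound in (17). □

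### Theorem 2

The next lemma uses the standard comparison of Gaussian mixtures through matched moments; see, for example, Wu & Yang (2020). Put $\tau_n=(\log n)^{-2q-3}$.

LEMMA 3. *Under the conditions of Theorem 2, for every $(\theta,p)$ and all large $n$ there is $p_n\in\mathcal P$ such that $\|p_n-p\|_\infty\to0$ and the total variation distance between the laws of the sample under $(\theta,p)$ and $(\theta+3\tau_n,p_n)$ tends to zero.*

*Proof.* Write $\mathbf z=(z,y)$, where $y$ contains the omitted coordinates. Put $\eta(y)=\{\phi_l(y_l)\}_{l\notin A}$. Its range is a box $\mathcal B\subset\mathbb R^q$ with nonempty interior. Write $\gamma=\sum_{l\notin A}a_l\beta_l$ and $a=(a_l)$.

A Lipschitz map increases Lebesgue measure by at most its Lipschitz constant. Hence Lebesgue measure on the range of $\phi_l$ is bounded by a multiple of the image under $\phi_l$ of Lebesgue measure on $[0,1]$. Taking the product of the Radon–Nikodym derivatives gives a bounded function $w$ such that, for bounded measurable $F$,

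$$\int F\{\eta(y)\}w\{\eta(y)\}dy=\int_{\mathcal B}F(x)dx.\tag{18}$$

Let $M=\lceil\log n\rceil$. Let $k_M$ be the reproducing kernel in $L^2(\mathcal B)$ of the polynomials of degree at most $M$ in each variable. Its Legendre expansion gives $|k_M|\le CM^{2q}$ on $\mathcal B^2$. By Markov's polynomial inequality, each partial derivative increases the supremum by a factor of at most $CM^2$. Taylor's formula then yields

$$|k_M(x,x'-h)-k_M(x,x')|\le C\|h\|M^{2q+2},\qquad x,x'\in\mathcal B,\quad\|h\|\le M^{-2}.$$

Define

$$D(z,x)=\int\left[k_M\{x,\eta(y)-3\tau_n\psi(z)a\}-k_M\{x,\eta(y)\}\right]p(z,y)dy,$$

$$p_n(z,y)=p(z,y)+D\{z,\eta(y)\}w\{\eta(y)\}.$$

Then $\|p_n-p\|_\infty=O(1/\log n)$. By (18) and the reproducing property, every polynomial $F$ of total degree at most $M$ satisfies

$$\int F\{\eta(y)\}p_n(z,y)dy=\int F\{\eta(y)-3\tau_n\psi(z)a\}p(z,y)dy.\tag{19}$$

The case $F=1$ shows that the marginal of $\mathbf Z_A$ is unchanged. Thus $p_n\in\mathcal P$ for large $n$.

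Under a parameter value $\theta'$, the curve (10) is a fixed function of $\mathbf Z_A$, $U'$ and $V+\zeta$, where $V=\eta+\theta'\psi(\mathbf Z_A)a$. By (19), the two conditional laws of $V$ given $\mathbf Z_A$ have equal moments up to order $M$. Under both, its coordinates are bounded by a constant $B_0$.

The ratio of the $N(v,\sigma^2I)$ density to the $N(0,\sigma^2I)$ density is $\sum_\alpha(v/\sigma)^\alpha\mathrm{He}_\alpha(x/\sigma)/\alpha!$, where the $\mathrm{He}_\alpha$ are Hermite polynomials. By orthogonality and the Cauchy–Schwarz inequality, the squared $L^1$ distance between the two conditional densities of $V+\zeta$ is at most

$$4\sum_{j>M}\frac{(qB_0^2/\sigma^2)^j}{j!}=o(n^{-2}).$$

The distance for one subject is therefore $o(n^{-1})$, and that for $n$ subjects tends to zero. □

*Proof of Theorem 2.* For $j\ge2$, let $\mathcal F_j$ be the set of $(\theta,p)$ such that $\operatorname{pr}_{\theta,p}(|\hat\theta_n-\theta|>\tau_n)\le1/3$ for all $n\ge j$. For fixed $n$, the law of the sample is continuous in $(\theta,p)$ in total variation, because $\theta$ enters through a Gaussian shift. The indicator of $|\hat\theta_n-\theta|>\tau_n$ is lower semicontinuous in $\theta$. By Fatou's lemma the probability is lower semicontinuous, so $\mathcal F_j$ is closed.

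Suppose that $(\theta,p)$ is an interior point of $\mathcal F_j$. Then $(\theta+3\tau_n,p_n)\in\mathcal F_j$ for large $n$. The event $|\hat\theta_n-\theta|\le\tau_n$ has probability at least $2/3$ under the first parameter and at most $1/3$ under the second. This contradicts Lemma 3. Hence $\bigcup_j\mathcal F_j$ is meagre, and the conclusion holds outside it. □

### Theorem 3

Write $S_k$, $P_k$ and $Q_k$ for the objects corresponding to $A=\{k\}$. Let $\Omega_0$ have entries $E\{\phi_k(Z_k)\phi_l(Z_l)\}$. It is positive definite by Assumption 2. Put

$$c_k(t)=E\{W(t)\phi_k(Z_k)\},\quad\Gamma_k=Jc_k,\quad\Gamma=(\Gamma_1,\ldots,\Gamma_d),\quad B=(b_1,\ldots,b_d).$$

Then $(c_1,\ldots,c_d)=(\beta_1,\ldots,\beta_d)\Omega_0$, and $\Gamma=B\Omega_0$ is injective. Step III is equivariant under changes of sign of the $\hat v_k$, so we take $\langle\hat v_k,Q_kb_k\rangle\ge0$. Let $\omega_n=(nN)^{-s/(2s+1)}+n^{-1/2}$.

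LEMMA 4. *Under the conditions of Theorem 3, $\|\hat\Gamma-\Gamma\|=O_p(n^{-1/2})$, $\|\hat c_k-c_k\|_2=O_p(\omega_n)$ and $\|\hat\beta_0-\beta_0\|_2=O_p(\omega_n)$.*

*Proof.* Consider the first half of sample $k$, and put $h=\langle\hat v_k,\tilde\mu_k\rangle$. On the event in Lemma 1, each of the $K$ intervals contains at least $cn/K$ observations. Let $\bar\xi(z)$ be the average of $Q_k\xi_i$ over the interval containing $z$.

By (14), $\bar\xi$ has squared $L^2$ norm $O_p(K/n)$. Let $a$ be a fixed bounded function and $\mathbf Z$ a new covariate vector. Averaging $\bar\xi(Z_k)a(\mathbf Z)$ over $\mathbf Z$ gives a linear combination of the $Q_k\xi_i$. Its weights depend only on the recorded covariates and are at most $C/n$ in absolute value, so it is $O_p(n^{-1/2})$.

Uniformly in $z$, $Q_k\tilde\mu_k=Q_kb_0+Q_kb_k\phi_k+\bar\xi+O(K^{-1})$. Also $\|P_k\hat v_k\|=O_p(n^{-1/2})$ by (16), and $\tilde\mu_k$ has $L^2$ norm $O_p(1)$. Taking expectations from now on conditionally on the first half, we obtain

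$$h=\alpha_0+\alpha\phi_k+\varrho,\qquad E(\varrho^2)=O_p(n^{-1/2}),\qquad E\{\varrho(Z_k)\phi_l(Z_l)\}=O_p(n^{-1/2})$$

for every $l$, where $\alpha_0$ is bounded and $\alpha=\langle\hat v_k,Q_kb_k\rangle\to\|Q_kb_k\|>0$ in probability. Consequently

$$\operatorname{var}(h)=\alpha^2+O_p(n^{-1/2}),\qquad\|\operatorname{cov}(W,h)-\alpha c_k\|_2=O_p(n^{-1/2}).\tag{20}$$

The difference between $h$ and the step approximation of $\alpha_0+\alpha\phi_k$ is a step function with $L^2$ norm $O_p(n^{-1/4})$. Its supremum is at most $CK^{1/2}$ times that norm, so $\|h\|_\infty=O_p(1)$.

On the second half, the averages of $h$, $h^2$, $\bar X$ and $\bar Xh$ are therefore within $O_p(n^{-1/2})$ of their expectations. With (20), this proves the assertion about $\hat\Gamma$.

It remains to study the fit to $(T_{ij},Y_{ij}h_i)$, where $h_i=h(Z_{ik})$. We may restrict attention to $\|h\|_\infty\le C$. The target $g(t)=E\{W(t)h(Z_k)\}$ is a combination of $\beta_0,\ldots,\beta_d$ with bounded coefficients, so its approximation error is $O(K_C^{-s})$.

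Let $\{u_a\}$ be an orthonormal basis in $L^2(f)$ of the fitting space, and put $\varepsilon_{ij}=Y_{ij}h_i-g(T_{ij})$. Separating equal and unequal values of $j$, and applying Bessel's inequality to the latter, gives

$$\sum_aE\Big\{\frac1{nN}\sum_{i,j}u_a(T_{ij})\varepsilon_{ij}\Big\}^2\le\frac{CK_C}{nN}+\frac1nE\int\{W(t)h(Z_k)-g(t)\}^2f(t)dt\le C\omega_n^2.$$

The Gram matrix bound in Lemma 1 applies to the $nN$ independent times, so the fit has error $O_p(\omega_n)$. The same calculation with $h=1$ treats $\hat\beta_0$. Finally, $\hat c_k$ is the first fit minus the sample mean of $h$ times the second, divided by the sample standard deviation of $h$. Its rate follows from (20). □

LEMMA 5. *Under the conditions of Theorem 3, $\|\hat\Omega-\Omega_0\|=O_p(n^{-1/2})$.*

*Proof.* On symmetric matrices define the linear map $L\Omega=\{P_k(\Gamma^+)^*\Omega\iota_k\}_{k=1}^d$, and let $\hat L$ be its estimate in (8). Theorem 1 and Lemma 4 give $\|\hat L-L\|=O_p(n^{-1/2})$. Put $F(\Omega)=\operatorname{tr}\Omega-\log\det\Omega$.

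Since $\Gamma^+=\Omega_0^{-1}B^+$, the vector $(\Gamma^+)^*\Omega_0\iota_k=(B^+)^*\iota_k$ is orthogonal to $b_l$ for $l\ne k$. By (5) it is orthogonal to $S_k$, so

$$L\Omega_0=0.\tag{21}$$

Again by (5), with $A=\{k\}$, we have $\Gamma_k-b_k=E\{E(H\mid Z_k)\phi_k(Z_k)\}\in S_k$. Moreover, $\Gamma^+(\Gamma_k-b_k)=(I-\Omega_0^{-1})\iota_k=\nabla F(\Omega_0)\iota_k$. For every symmetric $\Delta$ it follows that

$$\langle\nabla F(\Omega_0),\Delta\rangle=\sum_{k=1}^d\langle(L\Delta)_k,\Gamma_k-b_k\rangle.\tag{22}$$

Thus $\Omega_0$ minimizes $F$ on the kernel of $L$, whatever the dimensions of the $S_k$.

Now put $\Delta=\hat\Omega-\Omega_0$ and $x=\|\hat L\hat\Omega\|$. By (21) and the definition of $\hat\Omega$,

$$F(\hat\Omega)+n^{1/2}x^2\le F(\Omega_0)+O_p(n^{-1/2}).$$

With probability tending to one, $\hat\Omega$ lies in $\{F\le F(\Omega_0)+1\}$. This is a compact convex set of positive definite matrices, on which $F$ is strongly convex and has a Lipschitz gradient. In particular, $\|L\Delta\|=\|L\hat\Omega\|\le x+O_p(n^{-1/2})$.

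Convexity and (22) give $F(\hat\Omega)-F(\Omega_0)\ge-C\|L\Delta\|$. Hence $n^{1/2}x^2\le Cx+O_p(n^{-1/2})$, and both $x$ and $\|L\Delta\|$ are $O_p(n^{-1/2})$.

Decompose $\Delta=\Delta_0+\Delta_1$ orthogonally, with $\Delta_0$ the projection onto the kernel of $L$. Since $L$ is a fixed map on a finite-dimensional space, $\|\Delta_1\|=O_p(n^{-1/2})$. By (22), $\langle\nabla F(\Omega_0),\Delta_0\rangle=0$. The first-order condition for (8) gives

$$\langle\nabla F(\hat\Omega),\Delta_0\rangle=-2n^{1/2}\langle\hat L\hat\Omega,(\hat L-L)\Delta_0\rangle=O_p(n^{-1/2})\|\Delta_0\|.$$

Strong convexity now yields

$$c\|\Delta\|^2\le\langle\nabla F(\hat\Omega)-\nabla F(\Omega_0),\Delta_0+\Delta_1\rangle\le O_p(n^{-1/2})\|\Delta\|+C\|\Delta\|\|\Delta_1\|,$$

which proves the lemma. □

*Proof of Theorem 3.* Linear independence implies (2) for each $A=\{k\}$, so Theorem 1 gives the rate of $\hat\phi_k$. Lemma 4 gives that of $\hat\beta_0$. Since $(\beta_1,\ldots,\beta_d)=(c_1,\ldots,c_d)\Omega_0^{-1}$, the remaining rates follow from (9) and Lemmas 4 and 5. □
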